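\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lc}{\operatorname{lc}_{\mathcal{B}}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\GapSVP}{\mathrm{GapSVP}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Approximating the Binary Linearization Complexity:\\ Random Subset Sum and Shortest Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The binary linearization complexity of a pseudo-Boolean function $f$ is the least number $k$ of Boolean functions that express $f$ up to an affine term.
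  We study its computation for rational $f$, given by a table of values or by a polynomial with $m$ nonlinear monomials.
  The exact problem is NP-hard.
  Up to polylogarithmic factors, a deterministic polynomial-time algorithm finds a linearization of size $k^2$ and achieves the approximation ratio $\sqrt{m}$.
  Our main result identifies what it takes to do better.
  Up to polylogarithmic factors and an arbitrarily small loss in $\delta$, distinguishing complexity $k$ from $k^{1+\delta}$ in the worst case is equivalent, for randomized polynomial-time algorithms, to solving random subset sum instances with $d$ weights of $d^{1+\delta}$ bits.
  For quantum algorithms it is also equivalent to approximating the length of a shortest vector in a $d$-dimensional lattice within $2^{d^\delta}$.
  Hence both exponents of our algorithm are optimal, even for quadratic $f$, unless random subset sum with $d^{2-\varepsilon}$ bits is easy for some $\varepsilon>0$.
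\end{abstract}

\section{Introduction}
\label{sec_intro}

Integer programming solvers handle a \emph{pseudo-Boolean function} $f:\{0,1\}^n\to\R$ by means of auxiliary variables, most commonly one for each nonlinear monomial of its multilinear polynomial~\cite{BorosH02,Fortet60}.
Walter~\cite{Walter23} asked how few such variables suffice if they have to be binary.
He calls a representation
\begin{equation}
  f(x)=f_0(x)+\sum_{i=1}^k b_i g_i(x) \qquad \forall x\in\{0,1\}^n \label{eq_linearization}
\end{equation}
with an affine function $f_0$, real numbers $b_i$ and Boolean functions $g_i:\{0,1\}^n\to\{0,1\}$ a \emph{binary linearization} of \emph{size} $k$.
It gives rise to an integer linear program with $k$ auxiliary variables.
The least possible size is the \emph{binary linearization complexity} $\lc(f)$, where $\mathcal{B}$ stands for the family of all Boolean functions.
Among his algorithmic questions, Walter puts first the complexity of computing or approximating this number and its analogue for products of literals.
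This paper is about $\lc$.

Let $f$ be rational and given by its polynomial or by its table of values.
Let $m$ be the number of its nonlinear monomials and $k=\lc(f)$.
In the following summary we suppress factors that are polylogarithmic in $m+n$.
\begin{enumerate}
\item
  Computing $k$ is NP-hard (Theorem~\ref{thm_np}).
  Approximating it within a suitable polylogarithmic factor is not NP-hard under many-one reductions unless the polynomial hierarchy collapses (Corollary~\ref{thm_coam}).
\item
  A linearization of size $\min\{k^2,m\}$ can be found in deterministic polynomial time (Theorem~\ref{thm_algorithm}).
  This gives the approximation ratio $\sqrt m$.
\item
  Up to an arbitrarily small loss in $\delta>0$, one can distinguish complexity $k$ from $k^{1+\delta}$ in randomized polynomial time \emph{if and only if} one can solve random subset sum instances with $d$ weights of $d^{1+\delta}$ bits in randomized polynomial time (Theorem~\ref{thm_equivalence}).
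\item
  For quantum algorithms, and with the same loss, both tasks are equivalent to approximating the length of a shortest vector in an arbitrary $d$-dimensional lattice within the factor $2^{d^\delta}$ (Theorem~\ref{thm_lattices}).
\end{enumerate}
The third item is our main result.
It ties a worst-case approximation problem to a classical average-case problem, for the whole range of exponents.
The algorithm of Lagarias and Odlyzko~\cite{LagariasO85,Frieze86} solves random subset sum with $d^2$ bits, which corresponds to $\delta=1$.
We know of no polynomial-time algorithm for any $\delta<1$.
If there is none, then the exponents in $k^2$ and $\sqrt m$ are best possible, even for quadratic polynomials.
If there is one, then $k$ can be estimated with better exponents.
Thus the hardness assumption is necessary as well as sufficient.

Related covering questions have been studied for sets of numbers.
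Finding the fewest nonnegative integers whose subset sums contain a given set is NP-hard~\cite{CollinsKSY07}, and small covers of this kind were recently used in fine-grained reductions~\cite{FischerPS26}.
If signs are allowed, their minimum size agrees up to a logarithmic factor with the size of a largest dissociated subset~\cite{LevY11,CandelaH15}.
We use this comparison, but it does not give an efficient algorithm, since testing for dissociativity is itself a subset sum problem.
We are not aware of earlier polynomial-time guarantees or inapproximability results for $\lc$.

Several of our tools come from the geometry of numbers and from cryptography.
Frank and Tardos~\cite{FrankT87} decompose an objective vector into small integer vectors, with bounds that depend on the dimension rather than on the best decomposition.
Nguyen and Stern~\cite{NguyenS99} and Coron and Gini~\cite{CoronG20} use orthogonal lattices to recover hidden weights from \emph{random} subset sums.
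Our algorithm combines this idea with a search for integer relations in the spirit of~\cite{HastadJLS89}, and it works for every input.
The reduction from subset sum adapts an argument of Impagliazzo and Naor~\cite{ImpagliazzoN96}.
The converse reduction tests whether a random map loses information, an idea familiar from~\cite{GoldreichG00,PeikertW11}.
Another problem on numbers whose approximation has been related to shortest vectors is number balancing~\cite{HobergRRY17}.

\paragraph{Example.}
Let $f(x)=\sum_{i<j}c_{i,j}x_ix_j$ have $m$ monomials, and suppose that every coefficient is a subset sum of the numbers $\omega_1,\dotsc,\omega_r$.
Then $f=\omega_1p_1+\dotsb+\omega_rp_r$, where each $p_j$ is a sum of monomials and takes values in $\{0,1,\dotsc,m\}$.
The binary digits of the $p_j$ form a linearization of size $r\lceil\log_2(m+1)\rceil$, regardless of how large the $\omega_j$ are.
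However, the $\omega_j$ are not part of the input.
Our results describe to what extent such a structure can be detected.

\paragraph{Outline.}
Section~\ref{sec_basic} relates $\lc(f)$ to the arithmetic of the coefficients of $f$ and treats the exact problem.
Section~\ref{sec_algorithm} contains the approximation algorithm.
The equivalences with random subset sum and with lattice problems are proved in Sections~\ref{sec_subset_sum} and~\ref{sec_lattices}.
Section~\ref{sec_open} collects the questions that remain.

\section{Basic results}
\label{sec_basic}

\paragraph{Encoding.}
A table of values can be converted into the multilinear polynomial in polynomial time, so it suffices to design algorithms for polynomials.
Let $x^{I_1},\dotsc,x^{I_m}$ be the monomials of $f$ of degree at least $2$, where $x^I=\prod_{i\in I}x_i$, and let $c$ be the vector of their coefficients.
Clearly $\lc(f)\le m$.
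We assume $m\ge1$ and, after scaling, $c\in\Z^m$.
All logarithms are binary, and $\|\cdot\|$ is the Euclidean norm.
We put
\[
  M=m+n+1,\qquad T=2^{\min\{\deg f,\ \lceil\log M\rceil^2\}},\qquad L=\lceil\log(MT)\rceil .
\]
Then $L=O(\log^2M)$ and $4\le L\le 2n$ always hold, and $L=O(\log M)$ if the degree is fixed.

\paragraph{Linearizations and coefficients.}
The next two propositions show that small linearizations correspond to decompositions of $c$ into few small integer vectors.

\begin{proposition}
  \label{thm_digits}
  Let $c=A\omega$ for a matrix $A\in\Z^{m\times r}$ with columns $A_1,\dotsc,A_r$ and $\omega\in\R^r$.
  Then $f$ has a binary linearization of size $\sum_{j=1}^r\lceil\log(\|A_j\|_1+1)\rceil$.
\end{proposition}

\begin{proof}
  Let $p_j(x)=\sum_i A_{i,j}x^{I_i}$, so that $f-\sum_j\omega_jp_j$ is affine.
  If $\mu_j$ is the sum of the negative entries of $A_j$, then $p_j-\mu_j$ takes values in $\{0,1,\dotsc,\|A_j\|_1\}$.
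  The binary digits of the functions $p_j-\mu_j$ are the required Boolean functions.
\end{proof}

These Boolean functions are described by $A$ and are easy to evaluate.
They can be modeled by one linear equation per column if continuous variables for the monomials are allowed.

\begin{proposition}
  \label{thm_coefficients}
  If $\lc(f)\le k$, then $c=B\omega$ for some $\omega\in\R^k$ and some $B\in\Z^{m\times k}$ whose entries have absolute value at most $T$.
\end{proposition}

\begin{proof}
  An \emph{extractor} for a member $I$ of a set family $\mathcal I$ is an integer combination of point evaluations that returns the coefficient of $x^I$ for every polynomial whose monomials belong to $\mathcal I$.
  Its \emph{weight} is the sum of the absolute values of the multipliers.
  Let $\mathcal I$ consist of $I_1,\dotsc,I_m$, the singletons and the empty set, so $|\mathcal I|=M$.
  An extractor $\psi_i$ for $I_i$ vanishes on affine functions, and~\eqref{eq_linearization} gives $c_i=\sum_jb_j\psi_i(g_j)$.
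  Hence it suffices to find extractors of weight at most $T$.
  M\"obius inversion provides one of weight $2^{|I_i|}\le2^{\deg f}$.

  For the other bound, define $t(1)=1$ and $t(s)=t(s-1)+t(\lfloor s/2\rfloor)$.
  This function is increasing and satisfies $t(s)\le s\cdot t(\lfloor s/2\rfloor)$ for $s\ge2$, and thus $t(s)\le s^{\log s}$.
  We show by induction on $n$ that each member $I$ of a family of at most $s$ sets has an extractor of weight at most $t(s)$.
  The case $n=0$ is trivial.
  Otherwise write a polynomial supported on the family as $p=p_0+x_np_1$.
  The possible monomials of $p_0$ and $p_1$ form families $\mathcal I_0$ and $\mathcal I_1$ with $|\mathcal I_0|+|\mathcal I_1|\le s$.
  Evaluating $p_0$ or $p_0+p_1$ costs one evaluation of $p$, and evaluating $p_1$ costs two.

  If $n\notin I$, we extract from $p_0$.
  If $n\in I$ and $J=I\setminus\{n\}$ is not in $\mathcal I_0$, we extract from $p_0+p_1$.
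  In the remaining case $J\in\mathcal I_0\cap\mathcal I_1$, so $|\mathcal I_0\cup\mathcal I_1|\le s-1$.
  If $|\mathcal I_1|\le s/2$, we extract from $p_1$ with weight at most $2t(\lfloor s/2\rfloor)\le t(s)$.
  Otherwise $|\mathcal I_0|\le s/2$, and we subtract the coefficient of $x^J$ in $p_0$ from that in $p_0+p_1$.
  This has weight at most $t(\lfloor s/2\rfloor)+t(s-1)=t(s)$.
\end{proof}

\paragraph{Dissociated sets.}
An index set $S$ is \emph{dissociated} if the $2^{|S|}$ subset sums of $(c_i)_{i\in S}$ are distinct.
The standard comparison from~\cite{LevY11,CandelaH15} now characterizes $\lc(f)$ up to polylogarithmic factors.

\begin{corollary}
  \label{thm_dissociated}
  Every inclusion-wise maximal dissociated set $S$ satisfies
  \[
    \frac{|S|}{L+2}\le\lc(f)\le|S|\cdot\lceil\log(m+1)\rceil .
  \]
\end{corollary}

\begin{proof}
  By Proposition~\ref{thm_coefficients}, the vector $c$ has at most $(2mT+1)^{\lc(f)}$ distinct subset sums, which gives the first inequality.
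  By maximality, each $c_i$ is a combination of $(c_j)_{j\in S}$ with multipliers in $\{-1,0,1\}$.
  The second inequality follows from Proposition~\ref{thm_digits}.
\end{proof}

\paragraph{Partial sum sets.}
For a finite set $Y\subseteq\R$, let $\rho(Y)$ be the least dimension of a real vector whose subset sums contain $Y$.
In~\cite{Walter23} it is stated that $\lc(f)=\rho(Y)$, where $Y$ is the range of the nonlinear part of $f$.
Only the inequality $\lc(f)\le\rho(Y)$ holds in general.
For instance, $f(x)=(1-x_1)(1-x_2)(1-x_3)$ has $\lc(f)=1$, while $Y=\{0,1,2\}$ and $\rho(Y)=2$.
We therefore do not use that statement.

\paragraph{Exact computation.}
The following theorem settles the exact problem for tables, and its hardness part carries over to polynomials.

\begin{theorem}
  \label{thm_np}
  Given the table of $f:\{0,1\}^n\to\Z$ and an integer $k$, it is NP-complete to decide whether $\lc(f)\le k$.
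\end{theorem}

\begin{proof}
  We may assume $k\le2^n$.
  The tables of $g_1,\dotsc,g_k$ form a certificate that is checked by solving a linear system.

  We reduce from $2$-colorability of $3$-uniform hypergraphs, which is NP-complete~\cite{Lovasz73}.
  Let the vertices be $1,\dotsc,\nu$.
  For $(\lambda,z)\in\R\times\R^\nu$ let $v(\lambda,z)$ be the vector with the entries $0$, $\lambda$, $z_1,\dotsc,z_\nu$, and $\sum_{j\in E}z_j-\lambda$ for every edge $E$.
  Choose a cube $\{0,1\}^{n-2}$ of polynomial size and a map $\varphi$ from it onto the index set of these vectors such that $\varphi(x)=\varphi(\mathbf 1-x)$.
  Define
  \[
    F_{\lambda,z}(x,y_1,y_2)=y_1y_2\,v(\lambda,z)_{\varphi(x)} .
  \]
  These functions form a space $\mathcal L$ of dimension $\nu+1$, which meets the space $\mathcal A$ of affine functions only in $0$.
  Let $F_0,\dotsc,F_\nu$ correspond to the unit vectors of $\R\times\R^\nu$.
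  They take values in $\{-1,0,1\}$, and $F_1,\dotsc,F_\nu$ are Boolean.
  With $N=2^n$ and $K=N\cdot N!+1$, the function $f=\sum_{j=0}^\nu K^jF_j$ has a table of polynomial size.
  If $z\in\{0,1\}^\nu$ is a proper coloring, then $F_{1,z},F_1,\dotsc,F_\nu$ is a Boolean basis of $\mathcal L$, and $\lc(f)\le\nu+1$.

  Conversely, let $f$ lie in the space $U$ spanned by $\mathcal A$ and $\nu+1$ Boolean functions.
  By Cramer's rule, $U^\perp$ is spanned by integer vectors $\psi$ with entries bounded by $N!$.
  For each of them we have $\sum_jK^j(\psi\cdot F_j)=0$ and $|\psi\cdot F_j|<K$, which forces $\psi\cdot F_j=0$ for all $j$.
  Thus $U\supseteq\mathcal A+\mathcal L$, and equality follows by counting dimensions.
  One of the Boolean functions is therefore of the form $F_{\lambda,z}+a(x)+\beta_1y_1+\beta_2y_2$ with $a$ affine and $\lambda\ne0$.

  Setting $y_1=y_2=0$ shows that $a$ is Boolean, so it is a constant or a literal.
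  Setting $y_1=y_2=1$ shows that $v_{\varphi(x)}+a(x)+\beta_1+\beta_2$ is Boolean, where $v=v(\lambda,z)$.
  If $a$ were a literal, then comparing $x$ with $\mathbf 1-x$ would give $v_{\varphi(x)}+\beta_1+\beta_2=0$ for all $x$.
  This is impossible because $v$ has the entries $0$ and $\lambda$.
  So $a$ is constant, and since $v$ has a zero entry, $v$ or $-v$ is a $0/1$-vector.
  After a change of sign we get $\lambda=1$, $z\in\{0,1\}^\nu$ and $\sum_{j\in E}z_j\in\{1,2\}$ for every edge $E$.
  Hence $z$ is a proper coloring.
\end{proof}

\section{An Approximation Algorithm}
\label{sec_algorithm}

\paragraph{Lattices.}
We use the following standard facts, see~\cite{MicciancioG02}.
Let $\lambda_1\le\dotsb\le\lambda_r$ denote the successive minima of a lattice $\Lambda$ of rank $r$.
Minkowski's second theorem gives $\lambda_1\dotsm\lambda_r\le r^{r/2}\det\Lambda$.
If $V\subseteq\R^i$ is a rational subspace, then the orthogonal projection of $\Z^i$ onto $V^\perp$ is a lattice whose dual is $\Z^i\cap V^\perp$.
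The determinants of these two lattices are reciprocal, and that of the dual is at least $1$.
Bases of such projections and intersections, as well as integer preimages, can be computed in polynomial time.

Let $z_1,\dotsc,z_t$ be linearly independent with Gram--Schmidt vectors $z_1^*,\dotsc,z_t^*$, and let $v$ be the component of a vector $z$ orthogonal to them.
By subtracting suitable integer multiples of $z_t,\dotsc,z_1$, in this order, we can \emph{reduce} $z$ so that
\begin{equation}
  \|z\|^2\le\|v\|^2+\tfrac14\sum_{j=1}^t\|z_j^*\|^2. \label{eq_reduce}
\end{equation}
A \emph{$\gamma$-oracle} returns, for a nonzero rational lattice, a nonzero lattice vector of length at most $\gamma\lambda_1$.
The LLL algorithm~\cite{LenstraLL82} is a polynomial-time $2^k$-oracle for lattices of rank at most $2k+1$.

\paragraph{Decomposing the coefficient vector.}
Running lattice reduction on all integer relations of $c$ would lose a factor that is exponential in $m$.
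We avoid this by adding one coordinate at a time and factoring out the relations found so far.
A counting argument shows that the remaining lattice always has rank $O(k)$.

\begin{proposition}
  \label{thm_decomposition}
  Let $c\in\Z^m\setminus\{0\}$ and positive integers $k\le m$, $T$ and $\gamma$ be given, and put $Q=6\gamma m^2T$.
  There is a deterministic polynomial-time algorithm, using a $\gamma$-oracle for lattices of rank at most $2k+1$, that either reports failure or returns $A\in\Z^{m\times r}$ with nonzero columns and $\omega\in\Q^r$ such that
  \[
    c=A\omega,\qquad r\le2k,\qquad\prod_{j=1}^r\|A_j\|\le Q^{4k}.
  \]
  It does not fail if $c$ lies in the column space of some $B\in\Z^{m\times k}$ with entries of absolute value at most $T$.
\end{proposition}

\begin{proof}
  Let $R=2\gamma mQ$.
  The first phase has rounds $i=1,\dotsc,m$.
  In round $i$ we regard $\R^i$ as the subspace of $\R^m$ given by the first $i$ coordinates.
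  We maintain a list, initially empty, of linearly independent vectors $z_1,\dotsc,z_t\in\Z^i$ with $c\cdot z_j=0$ and $\|z_j^*\|\le R$.
  Let $V$ be their span, let $\pi$ be the orthogonal projection of $\R^i$ onto the orthogonal complement of $V$ in $\R^i$, and put
  \[
    \Gamma=\pi(\Z^i),\qquad\Gamma_0=\{v\in\Gamma:c\cdot v=0\},\qquad\Lambda=\Z^i\cap V^\perp,\qquad r=i-t .
  \]
  Note that $c\cdot\pi(z)=c\cdot z$ for all $z\in\R^i$.
  As long as $\Gamma_0\ne\{0\}$ and the oracle returns a vector $v\in\Gamma_0$ with $\|v\|\le R$, we append a reduced preimage $z\in\Z^i$ of $v$ to the list and update these objects.
  The new Gram--Schmidt vector is $v$, so the invariants persist.
  When this stops, we report failure if $r>2k$, and otherwise the round ends.

  A new round increases $r$ by one, so the oracle only sees lattices of rank at most $2k+1$.
  By~\eqref{eq_reduce}, every $v\in\Gamma$ with $\|v\|\le R$ has a preimage $z\in\Z^i$ with
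  \begin{equation}
    \|z\|\le\sqrt m\,R\qquad\text{and hence}\qquad\|z\|_1\le mR. \label{eq_preimage}
  \end{equation}
  In particular, the at most $m$ vectors of the list have polynomial encoding length.

  Suppose that $B$ exists.
  We claim that whenever the inner loop stops,
  \begin{equation}
    Q^r\det\Lambda\le Q^{2k}. \label{eq_potential}
  \end{equation}
  This is trivial for $r=0$.
  Otherwise consider $P=\{v\in\Gamma:\|v\|\le mQ\}$.
  Since the loop has stopped, $\Gamma_0$ has no nonzero vector of length at most $R/\gamma=2mQ$.
  So the map $v\mapsto c\cdot v$ is injective on $P$.
  For $v\in P$ choose $z$ as in~\eqref{eq_preimage}.
  Then $c\cdot v=c\cdot z$ is determined by $B^\intercal z\in\Z^k$, whose entries are bounded by $mRT$.
  This shows
  \[
    |P|\le(3mRT)^k=Q^{2k}.
  \]
  For a lower bound on $|P|$, observe that $\Gamma$ is generated by the projected unit vectors, which have length at most $1$.
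  Hence every point in its span is within distance $r/2\le m$ of $\Gamma$.
  The Voronoi cells of the points of $P$ thus cover a ball of radius $mQ-m\ge mQ/2$, and this ball contains an $r$-dimensional cube of side length $Q$.
  Each cell has volume $\det\Gamma=1/\det\Lambda$.
  Therefore $|P|\ge Q^r\det\Lambda$, which proves~\eqref{eq_potential}.
  As $\det\Lambda\ge1$, it follows that $r\le2k$, so the first phase does not fail.

  After round $m$ we have $c\in V^\perp$, which is the span of $\Lambda$.
  The second phase constructs independent vectors $A_1,\dotsc,A_r\in\Lambda$ as in Korkine--Zolotarev reduction.
  To obtain $A_j$, we project $\Lambda$ orthogonally to $A_1,\dotsc,A_{j-1}$, call the oracle, lift its answer to $\Lambda$ and reduce it.
  For $l\le j$, one of $j$ independent vectors of $\Lambda$ of length at most $\lambda_j(\Lambda)$ has a nonzero projection in step $l$.
  Hence $\|A_l^*\|\le\gamma\lambda_j(\Lambda)$, and~\eqref{eq_reduce} gives $\|A_j\|\le\gamma\sqrt r\,\lambda_j(\Lambda)$.
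  If $B$ exists, then Minkowski's theorem and~\eqref{eq_potential} yield
  \[
    \prod_{j=1}^r\|A_j\|\le(\gamma r)^r\det\Lambda\le Q^{2k}\cdot Q^{2k}.
  \]
  We report failure if the product exceeds $Q^{4k}$, and otherwise solve $A\omega=c$.
\end{proof}

\begin{theorem}
  \label{thm_algorithm}
  Given a rational function $f$ on $\{0,1\}^n$ as a polynomial or a table, one can compute in deterministic polynomial time a binary linearization of size at most $\min\{m,\,O(k^2+kL)\}$, where $k=\lc(f)$.
  Its approximation ratio is $O(\sqrt m+L)$.
  Moreover, a linearization of size $O(kL)$ can be computed in time $2^{O(k)}$ times a polynomial.
\end{theorem}

\begin{proof}
  For $k'=1,2,\dotsc$ we run the algorithm of Proposition~\ref{thm_decomposition} with parameter $k'$ and with LLL as a $2^{k'}$-oracle, until it succeeds.
  By Proposition~\ref{thm_coefficients} this happens for some $k'\le k$.
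  Proposition~\ref{thm_digits} then gives a linearization of size at most
  \[
    \sum_{j=1}^r\bigl(2+\log m+\log\|A_j\|\bigr)=O(k'\log Q)=O\bigl(k'(\log\gamma+L)\bigr)=O(k^2+kL).
  \]
  We return the smaller of this one and the linearization by monomials.
  The ratio follows from $\min\{k,m/k\}\le\sqrt m$.
  For the last statement we use $\gamma=1$ and a single-exponential algorithm for shortest vectors~\cite{MicciancioV13}.
\end{proof}

\begin{corollary}
  Given a finite set $Y\subseteq\Q$, one can compute in polynomial time a vector of dimension $O(\rho(Y)^2)$ whose subset sums contain $Y$.
\end{corollary}

\begin{proof}
  We may assume $Y\not\subseteq\{0\}$.
  List the scaled elements of $Y$ as $c$ and proceed as before with $T=1$.
  Since $|Y|\le2^{\rho(Y)}$, we have $\log Q=O(\rho(Y))$.
  The numbers $\pm2^s\omega_j$ with $s\ge0$ and $2^s\le\|A_j\|$ form the required vector.
\end{proof}

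\section{Equivalence with Random Subset Sum}
\label{sec_subset_sum}

From now on all algorithms run in polynomial time and may be randomized, and all exponents are fixed positive rationals.
Our reductions are classical and use the given algorithm as a black box, so they apply to quantum algorithms as well.

An algorithm \emph{separates $k$ from $K$} if, with probability at least $2/3$, it accepts whenever $\lc(f)\le k$ and rejects whenever $\lc(f)>K$.
We say that $\lc$ can be \emph{estimated with exponent $\delta$} if, for some constant $C$, an algorithm with input $(f,k)$ separates $k$ from $Ck^{1+\delta}\log^CM$.
By Theorem~\ref{thm_algorithm} this is possible for $\delta=1$.

In \emph{random subset sum with $\ell=\ell(d)$ bits}, the vectors $w\in\{0,\dotsc,2^\ell-1\}^d$ and $e\in\{0,1\}^d$ are uniform and independent.
The task is to find $e$ from $w$ and $w\cdot e$.
The problem is \emph{solvable} if some algorithm succeeds with probability at least $d^{-a}$, for a constant $a$ and all large $d$.
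It is \emph{solvable with exponent $\delta$} if this holds for $\ell=\lceil d^{1+\delta}\rceil$.

\paragraph{Structured and random coefficients.}
Let $X$ be a positive integer and let $N$ be the power of two with $X\le N<2X$.
For $c\in\{0,\dotsc,2^X-1\}^N$ we let $f_c$ be either the quadratic polynomial $\sum_{i=1}^Nc_ix_ix_{N+i}$ or the function of $\log N$ variables whose table is $c$.
Everything below holds for both choices.

\begin{proposition}
  \label{thm_instances}
  The functions $f_c$ have the following properties.
  \begin{enumerate}
  \item
    If $c$ lies in the span of $r$ integer vectors with entries of absolute value at most $H$, then $\lc(f_c)\le r\lceil\log(2NH+1)\rceil$.
  \item
    If $c$ is uniform, then $\lc(f_c)>X/5$ with probability tending to $1$ as $X\to\infty$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  For the quadratic polynomial, the first part follows from Proposition~\ref{thm_digits}.
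  For the table, we add $H$ to all entries of the $r$ vectors and take binary digits.

  A subspace of dimension at most $K$ contains at most $2^{XK}\le2^{NK}$ of the $2^{XN}$ possible vectors $c$, because $K$ suitable coordinates determine its elements.
  Let $K=\lfloor X/5\rfloor$ and suppose that $\lc(f_c)\le K$.
  In the quadratic case, $c$ lies in the span of $K$ integer vectors with entries in $[-4,4]$, by Proposition~\ref{thm_coefficients}.
  This has probability at most $9^{NK}2^{NK}2^{-XN}\le2^{-XN/7}$.
  In the case of a table, $c$ lies in the span of $K'=K+\log N+1$ Boolean vectors.
  This has probability at most $4^{NK'}2^{-XN}$, which also tends to $0$.
\end{proof}

\paragraph{From subset sum to linearizations.}
Subset sums of common weights make structured coefficients.
An algorithm that recognizes them can be turned into one that finds subsets by the method of Impagliazzo and Naor~\cite{ImpagliazzoN96}.
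We need the Goldreich--Levin theorem~\cite{GoldreichL89}: if $e\cdot r\bmod2$ can be predicted from a uniform $r\in\{0,1\}^d$ and some information on $e$ with probability $1/2+d^{-O(1)}$, then $e$ can be recovered from that information with probability $d^{-O(1)}$.

\begin{proposition}
  \label{thm_hardness}
  Let $\ell=\lceil d^{1+\delta}\rceil$, $s=\lceil\log(2d)\rceil$, $X=\ell-s$ and $k=(d+2)\lceil\log(2Nd+1)\rceil$.
  If an algorithm separates $k$ from $X/5$ on the functions $f_c$ for all large $d$, then random subset sum is solvable with exponent $\delta$.
\end{proposition}

\begin{proof}
  By repetition we may assume that the error probability is at most $1/10$.
  For an integer $t$ let $\tp(t)=\lfloor(t\bmod2^\ell)/2^s\rfloor\in\{0,\dotsc,2^X-1\}$.
  For all weights $w$ and every $e\in\{0,1\}^d$ we have
  \[
    \tp(w\cdot e)=\sum_{j=1}^de_j\tp(w_j)+\eta-2^X\kappa\qquad\text{with }\eta,\kappa\in\{0,\dotsc,d\}.
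  \]
  Suppose that all entries of $c$ are of this form, with a common $w$.
  Then $c$ lies in the span of $d+2$ integer vectors with entries bounded by $d$.
  By Proposition~\ref{thm_instances}, $f_c$ is accepted with probability at least $9/10$.
  For uniform $c$ and large $d$, it is accepted with probability at most $1/5$.

  Consider the following test for a pair $(w,y)$.
  It picks $i\in\{1,\dotsc,N\}$ uniformly and sets $c_i=y$.
  It fills the earlier entries with values $\tp(w\cdot e')$ for independent uniform $e'\in\{0,1\}^d$, fills the later entries uniformly, and runs the algorithm on $f_c$.
  For uniform $w$, let $p_1$ be its acceptance probability if $y=\tp(w\cdot e)$ with uniform $e$, and let $p_0$ be that for uniform $y$.
  The differences telescope over $i$, so $p_1-p_0\ge1/(2N)$.

  Now let $w$, $t=w\cdot e$ and a uniform $r\in\{0,1\}^d$ be given.
  We pick $h\in\{0,\dotsc,2^\ell-1\}$ and $v\in\{0,\dotsc,2d-1\}$ uniformly and apply the test to
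  \[
    w'=(w+hr)\bmod2^\ell\qquad\text{and}\qquad y=\tp(t+vh).
  \]
  If it accepts we output $v\bmod2$, and otherwise a random bit.
  The vector $w'$ is uniform and independent of $(e,r,h,v)$, and
  \[
    t+vh\equiv w'\cdot e+(v-e\cdot r)h\pmod{2^\ell}.
  \]
  The event $v=e\cdot r$ has probability $1/(2d)$ for all $e$ and $r$, and conditioned on it the test accepts with probability $p_1$.
  Otherwise $0<|v-e\cdot r|<2^s$.
  Then $(v-e\cdot r)h$ is uniform modulo $2^\ell$ on the multiples of some $2^{s'}$ with $s'<s$.
  So $y$ is uniform and independent of $w'$, and the test accepts with probability $p_0$.
  Among the values $v\ne e\cdot r$, exactly $d-1$ have the parity of $e\cdot r$ and $d$ do not.
  The output therefore equals $e\cdot r\bmod2$ with probability
  \[
    \frac12+\frac{p_1-p_0}{4d}\ge\frac12+\frac1{8dN}.
  \]
  The Goldreich--Levin theorem completes the proof.
\end{proof}

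\paragraph{From linearizations to subset sum.}
For the converse we have to produce random instances from an arbitrary function $f$ with coefficient vector $c\in\Z^m$.
We first condense $c$ into about $k$ numbers.

\begin{proposition}
  \label{thm_sampling}
  Let $1\le k\le m$ and $d=CkL$ for an integer $C\ge32$.
  Let $\xi_1,\dotsc,\xi_d\in\{0,1\}^m$ be uniform and independent, and define $u\in\Z^d$ by $u_j=c\cdot\xi_j$.
  \begin{enumerate}
  \item
    If $\lc(f)\le k$, then $u$ always has at most $2^{d/4}$ distinct subset sums.
  \item
    If $\lc(f)>D\lceil\log(m+1)\rceil$, then each $u_j$ attains each value with probability at most $2^{-D}$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Take $B$ from Proposition~\ref{thm_coefficients}.
  For $e\in\{0,1\}^d$ the number $u\cdot e$ is determined by $B^\intercal\sum_je_j\xi_j$, which has at most $(2dmT+1)^k$ possible values.
  Since $k\le m$ and $L\ge4$, we have $\log(2dmT+1)\le3L+\log(3C)\le CL/4$.
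  This proves the first part.
  In the second part, Corollary~\ref{thm_dissociated} gives a dissociated set $S$ with $|S|>D$.
  Once the entries of $\xi_j$ outside $S$ are fixed, all $2^{|S|}$ choices of the others give different values of $u_j$.
\end{proof}

We will hash the numbers $u_j$ with a function that is pairwise independent and almost additive.
The first property makes the result uniform if $\lc(f)$ is large.
The second keeps the number of subset sums small if $\lc(f)$ is small.
The leftover hash lemma~\cite{HastadILL99} says the following.
If a random variable $u$ attains each value with probability at most $2^{-D}$, and $h$ is drawn independently from a pairwise independent family with $\ell$ output bits, then $(h,h(u))$ is within statistical distance $2^{(\ell-D)/2}$ of $h$ paired with an independent uniform value.

\begin{theorem}
  \label{thm_equivalence}
  Let $0<\delta<\delta'$.
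  \begin{enumerate}
  \item
    If random subset sum is solvable with exponent $\delta$, then $\lc$ can be estimated with exponent $\delta$ for all rational polynomials and tables.
  \item
    If $\lc$ can be estimated with exponent $\delta$, even if only for quadratic polynomials or only for tables, then random subset sum is solvable with exponent $\delta'$.
  \end{enumerate}
  Both statements hold for randomized and for quantum polynomial-time algorithms.
\end{theorem}

\begin{proof}
  For the second statement we apply Proposition~\ref{thm_hardness} with $\delta'$.
  There $k=O(d\log d)$, $M\le3N+1$ and $X=\Theta(d^{1+\delta'})$.
  Hence $Ck^{1+\delta}\log^CM\le X/5$ for all large $d$, as required.

  For the first statement, consider a subset sum algorithm with success probability at least $d^{-a}$.
  Fix an integer $C\ge32$ such that this guarantee holds for all $d\ge C$, and such that for all $d\ge C$
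  \begin{equation}
    d\,2^{-d/2}\le\tfrac14d^{-a}\qquad\text{and}\qquad(d+1)^3\,2^{-3d/4}\le\tfrac14d^{-a}. \label{eq_errors}
  \end{equation}
  Let $(f,k)$ be given.
  We may assume $1\le k\le m$.
  Put $d=CkL$, $\ell=\lceil d^{1+\delta}\rceil$ and $D=\ell+d$, and let $Z$ be the least integer with $2^{Z-\ell}>\|c\|_1$.

  A \emph{trial} draws $u$ as in Proposition~\ref{thm_sampling}, draws $\alpha,\beta\in\{0,\dotsc,2^Z-1\}$ and $e\in\{0,1\}^d$ uniformly, and sets
  \[
    w_j=h(u_j),\qquad\text{where}\qquad h(y)=\left\lfloor\frac{(\alpha y+\beta)\bmod2^Z}{2^{Z-\ell}}\right\rfloor .
  \]
  It runs the subset sum algorithm on $(w,w\cdot e)$ and \emph{succeeds} if the output is $e$.

  The functions $h$ are those of Dietzfelbinger~\cite{Dietzfelbinger96}, and they are pairwise independent on the possible values of $u_j$.
  Indeed, two such values $y\ne y'$ satisfy $|y-y'|<2^{Z-\ell}$.
  Modulo $2^Z$, the number $\alpha y'+\beta$ is uniform and independent of $\alpha$, and $\alpha(y-y')$ is uniform on the multiples of some $2^s$ with $s<Z-\ell$.
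  So $h(y)$ is uniform given $\alpha y'+\beta\bmod2^Z$.

  Suppose first that $\lc(f)>D\lceil\log(m+1)\rceil$.
  For fixed $h$ the entries of $w$ are independent, so the statistical distance of $w$ from uniform is at most the sum of the distances of its entries.
  We average over $h$ and use Proposition~\ref{thm_sampling} and the leftover hash lemma.
  This shows that $w$ is within distance $d\,2^{-d/2}$ of uniform.
  By~\eqref{eq_errors}, a trial succeeds with probability at least $\frac34d^{-a}$.

  Now suppose that $\lc(f)\le k$, and fix $u$, $\alpha$ and $\beta$.
  For every $e\in\{0,1\}^d$ there is an integer $\eta$ with $0\le\eta<d\,2^{Z-\ell}$ such that
  \[
    2^{Z-\ell}(w\cdot e)\equiv\alpha(u\cdot e)+\beta\|e\|_1-\eta\pmod{2^Z}.
  \]
  Given $u\cdot e$ and $\|e\|_1$, this leaves at most $d+1$ possibilities for $w\cdot e\bmod2^\ell$.
  Since $0\le w\cdot e<d\,2^\ell$, it leaves at most $d(d+1)$ possibilities for $w\cdot e$.
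  By Proposition~\ref{thm_sampling}, the $2^d$ vectors $e$ thus produce at most $(d+1)^32^{d/4}$ different inputs.
  For each input, the probabilities of the possible outputs sum to at most $1$.
  Hence a trial succeeds with probability at most $(d+1)^32^{-3d/4}\le\frac14d^{-a}$, whatever the algorithm does.

  The number of successes in $O(d^a)$ independent trials distinguishes the two cases with probability at least $2/3$.
  Finally, $D\lceil\log(m+1)\rceil=O((kL)^{1+\delta}\log M)$ and $L=O(\log^2M)$.
\end{proof}

\paragraph{Optimality of the algorithm.}
By \emph{approximating} $\lc(f)$ within a factor we mean computing, with probability at least $2/3$, a number between $\lc(f)$ and that multiple of it.

\begin{corollary}
  \label{thm_optimal}
  Suppose that random subset sum is not solvable with exponent $\delta$, and let $\varepsilon>0$.
  Then no polynomial-time algorithm separates $k$ from $k^{1+\delta-\varepsilon}$, and none approximates $\lc(f)$ within $m^{\delta/(1+\delta)-\varepsilon}$.
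  This holds for quadratic integer polynomials, and also for integer tables with their length in place of $m$.
  If the assumption holds for every $\delta<1$, then the bounds $k^{2-\varepsilon}$ and $m^{1/2-\varepsilon}$ are unattainable.
\end{corollary}

\begin{proof}
  In Proposition~\ref{thm_hardness} we have $k=\Theta(d\log d)$ and $m\le N<2X=\Theta(d^{1+\delta})$.
  For large $d$ this gives $X/5>k^{1+\delta-\varepsilon}$ and $X/(5k)>N^{\delta/(1+\delta)-\varepsilon}$.
\end{proof}

The assumption cannot be avoided.
Suppose that random subset sum is solvable with exponent $\delta$.
After error reduction, the least $k$ accepted by the algorithm of Theorem~\ref{thm_equivalence} satisfies $k\le\lc(f)\le\min\{m,Ck^{1+\delta}\log^CM\}$ with probability at least $2/3$.
This approximates $\lc(f)$ within $m^{\delta/(1+\delta)}\log^{O(1)}M$.

\section{Relation to Lattice Problems}
\label{sec_lattices}

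An instance of $\GapSVP_\gamma$ consists of a basis of a lattice of full rank in $\Q^d$ and a rational number $r>0$.
The task is to distinguish $\lambda_1\le r$ from $\lambda_1>\gamma(d)\,r$.
We assume that $\gamma(d)\ge1$ has an integer upper bound of size $O(\gamma(d))$ that is computable in time polynomial in $d$.

\paragraph{From linearizations to lattices.}
The sampling step of the previous section also gives a reduction to this problem.

\begin{proposition}
  \label{thm_to_svp}
  Given $f$ and $1\le k\le m$, one can sample in polynomial time an instance of $\GapSVP_\gamma$ of dimension $d=32kL$ with the following properties.
  If $\lc(f)\le k$, it always satisfies $\lambda_1\le r$.
  If $\lc(f)$ exceeds a threshold of order $d\log(\gamma(d)d)\log M$, it satisfies $\lambda_1>\gamma(d)r$ with probability at least $3/4$.
\end{proposition}

\begin{proof}
  Write $\gamma$ for the integer bound on $\gamma(d)$.
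  Draw $u$ as in Proposition~\ref{thm_sampling} and put $P=\gamma d\|u\|_1+1$.
  The instance consists of $r=d$ and the lattice $\{z\in\Z^d:u\cdot z\equiv0\bmod P\}$.
  If $\lc(f)\le k$, then two subset sums of $u$ coincide, so the lattice contains a nonzero vector with entries in $\{-1,0,1\}$.

  Now let $\lc(f)>D\lceil\log(m+1)\rceil$ with $D=d\log(3\gamma d)+2$.
  By the choice of $P$, every lattice vector $z$ with $\|z\|\le\gamma d$ satisfies $u\cdot z=0$.
  For a fixed $z\ne0$ this has probability at most $2^{-D}$, since the $u_j$ are independent.
  A union bound over at most $(3\gamma d)^d$ vectors $z$ finishes the proof.
\end{proof}

\begin{corollary}
  \label{thm_coam}
  For a suitable constant $C$, separating $k$ from $CkL^2\log M$ is in coAM.
  This problem is not NP-hard under many-one reductions unless the polynomial hierarchy collapses.
\end{corollary}

\begin{proof}
  For some $\gamma=O(\sqrt d)$, the problem $\GapSVP_\gamma$ is in coNP~\cite{AharonovR05}.
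  The verifier samples the lattice of Proposition~\ref{thm_to_svp}, and the prover certifies $\lambda_1>r$.
  Here $\log(\gamma d)=O(L)$.
  NP-hardness would give $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the hierarchy~\cite{BoppanaHZ87}.
\end{proof}

\paragraph{From lattices to linearizations.}
The other direction goes through \emph{learning with errors} (LWE).
Let $q$ be a power of two and $\chi$ a distribution on $\Z$.
Draw $G\in\Z_q^{d\times2d}$ and a row vector $s\in\Z_q^d$ uniformly, and draw the entries of a row vector $e\in\Z^{2d}$ independently from $\chi$.
An algorithm \emph{solves LWE} if, for all large $d$, it distinguishes $(G,sG+e)$ from a uniform pair with advantage $d^{-O(1)}$.
The following is Regev's reduction~\cite{Regev09} combined with the search-to-decision reduction of~\cite{MicciancioP12}.
It is a special case of the formulation in~\cite[Corollary~2.1]{Brakerski12}.

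\begin{theorem}[\cite{Regev09,MicciancioP12}]
  \label{thm_regev}
  Let $q=q(d)\ge d^2$ be a power of two with $\log q\le d^{O(1)}$.
  There is an efficiently samplable distribution $\chi$ on the integers in $[-d,d]$ such that a polynomial-time algorithm solving LWE yields a quantum polynomial-time algorithm for $\GapSVP_\gamma$ with $\gamma=q\,d^{O(1)}$.
\end{theorem}

\begin{theorem}
  \label{thm_lattices}
  Let $0<\delta<\delta'$.
  \begin{enumerate}
  \item
    If $\GapSVP_\gamma$ with $\gamma=2^{d^\delta}$ has a randomized or quantum polynomial-time algorithm, then $\lc$ can be estimated with exponent $\delta$ by an algorithm of the same kind.
  \item
    If $\lc$ can be estimated with exponent $\delta$ by a randomized or quantum algorithm, then $\GapSVP_\gamma$ with $\gamma=2^{d^{\delta'}}$ has a quantum polynomial-time algorithm.
  \item
    If $\lc$ can be approximated within a constant factor in polynomial time, then $\GapSVP_\gamma$ has a quantum polynomial-time algorithm for some polynomial $\gamma$.
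  \end{enumerate}
  In the last two statements, an algorithm for quadratic polynomials or for tables suffices.
\end{theorem}

\begin{proof}
  The first statement follows from Proposition~\ref{thm_to_svp}, whose threshold is $O((kL)^{1+\delta}\log M)$.

  For the others, take $q$ and $\chi$ as in Theorem~\ref{thm_regev}.
  Put $X=d\log q$, let $N$ be as in Section~\ref{sec_subset_sum}, and put $k=3d\lceil\log(4Nd^2+1)\rceil$.
  We show that an algorithm separating $k$ from $X/5$ on the functions $f_c$ solves LWE.
  The construction uses the lossy matrices of~\cite{PeikertW11}, with small secrets as in~\cite{ApplebaumCPS09}.

  Identify a vector $y\in\{0,\dotsc,q-1\}^d$ with the $X$-bit number $\sum_jq^{j-1}y_j$.
  For $W\in\{0,\dotsc,q-1\}^{d\times d}$, a \emph{$W$-sample} is a vector $(e_1W+e_2)\bmod q$, where the entries of $e_1,e_2\in\Z^d$ are drawn from $\chi$.
  Over the integers it equals $e_1W+e_2-q\kappa$ for some $\kappa\in\Z^d$ with $\|\kappa\|_\infty\le2d^2$.
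  So the corresponding number is a linear function of $(e_1,e_2,\kappa)$ that depends only on $W$.
  If all entries of $c$ are $W$-samples, then $c$ lies in the span of $3d$ integer vectors with entries bounded by $2d^2$.
  By Proposition~\ref{thm_instances} we get $\lc(f_c)\le k$ in this case, while $\lc(f_c)>X/5$ with high probability for uniform $c$.
  The telescoping argument from the proof of Proposition~\ref{thm_hardness} therefore gives a test that, given a uniform $W$, distinguishes one $W$-sample from a uniform vector with advantage at least $1/(2N)$.

  Split an LWE instance into halves, $G=(G_1\,|\,G_2)$ and $b=(b_1\,|\,b_2)$.
  With probability more than $1/4$, the matrix $G_1$ is invertible modulo $2$ and hence modulo $q$.
  If it is not, we output a random bit.
  Otherwise we apply the test to $W=-G_1^{-1}G_2$, which is uniform, and $y=b_1W+b_2$.
  If $b=sG+(e_1\,|\,e_2)$, then $y=e_1W+e_2$ is a $W$-sample.
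  If $b$ is uniform, then so is $y$.
  This solves LWE with advantage at least $1/(8N)$.

  For the second statement choose $\log q=\lceil d^{\delta''}\rceil$ with $\delta<\delta''<\delta'$.
  Then $k=O(d\log d)$ and $X\ge d^{1+\delta''}$, so an estimate with exponent $\delta$ separates $k$ from $X/5$ for large $d$.
  Moreover, $q\,d^{O(1)}\le2^{d^{\delta'}}$ for large $d$.
  For the third statement choose $\log q=C\lceil\log d\rceil$ with a large integer $C$.
  Then $q$ is polynomial in $d$, and for large $d$ we have $k\le12d\log d$ and $X/(5k)\ge C/60$.
\end{proof}

\section{Open Problems}
\label{sec_open}

The reductions above determine the polynomial-time approximability of $\lc$ at the level of exponents, relative to random subset sum.
Several finer questions remain.

\paragraph{Small factors.}
We proved NP-hardness only for the exact problem, and our evidence against constant factors rests on lattice problems.
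Is there a constant greater than $1$ within which approximation is NP-hard?

\paragraph{Classical reductions.}
The equivalence with random subset sum is classical, whereas that with $\GapSVP$ inherits a quantum step from Theorem~\ref{thm_regev}.
A direct classical reduction from $\GapSVP$ to estimating $\lc$ that preserves the exponent would remove this step.

\paragraph{Finding linearizations.}
For $\delta<1$, Theorem~\ref{thm_equivalence} turns a subset sum algorithm into an estimate of $\lc(f)$.
Proposition~\ref{thm_decomposition} constructs a linearization of the corresponding size, but it needs an oracle that finds short vectors in arbitrary lattices.
We do not know whether an algorithm for random subset sum suffices for the construction.

\paragraph{Formulations.}
The linearizations in this paper consist of binary digits of integer polynomials, and we have only counted their variables.
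It would be interesting to know how many additional variables are needed to obtain good linear programming bounds.

\end{document}
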